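# Secure Compute-and-Forward in the Multi-Way Untrusted Relay Channel with Unknown Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$ single-antenna users of power $P$ who exchange confidential messages through an honest but curious relay with $N$ antennas. The encoders do not know the channel realization and have no feedback, and the downlink is error-free. Compute-and-forward is understood broadly: any codebooks and any channel-dependent relay function are allowed, provided that the relay forwards channel noise at a vanishing rate.

For quasi-static fading and $N<L$, we construct a single code, using public randomness, with strongly secure sum rate $\frac{N}{4(L-1)}\log P-O(1)$. It works on every matrix in a given compact set of matrices with nonzero maximal minors. To first order, this is at least half of what any scheme can achieve with known gains. For fast fading, let the channel be a known matrix of rank $\rho$ plus i.i.d. Gaussian errors of variance $\epsilon^2\in[1/P,1]$. We prove that no compute-and-forward code has a secure sum rate above $\frac{\rho}{L-1}\log\frac1\epsilon+O(\log\log P)$. The bound is tight up to its last term if $\rho<L$ and the columns of the known matrix are in general position.

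## I. Introduction

A wireless relay need not decode the messages that it forwards. In the compute-and-forward scheme of Nazer and Gastpar [2], it removes the noise by decoding an integer combination of lattice codewords. Niesen and Whiting [3] gave a general definition, in which the relay recovers an arbitrary deterministic function of the transmitted words. If the transmitters know the gains, such schemes attain full degrees of freedom on almost every static channel [3] and under Rayleigh fading [4]. The lattice scheme needs no such knowledge. At a single-antenna relay, however, its rate is only $\frac1{2L}\log P+o(\log P)$ for almost all gains [5]. Whether other codes do better without channel knowledge was asked in [3].

Computing a function can also keep the messages secret from the relay. Secure lattice schemes for known gains were given in [7], [8], [9]. Vatedka and Kashyap [10] considered gains that may be unknown to the users, and found their schemes to be secure only for certain gain values. A relay that is allowed to forward noise can instead combine compression with cooperative jamming [6].

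Richter, Scheunert, Engelmann and Jorswieck [1] treated $L$ users, a multi-antenna relay and fading. Their secure sum rate is $L$ times the lattice computation rate minus the sum capacity of the multiple access channel (MAC). They asked how many channel realizations make this difference positive, and their simulations found few for more than two users. By [5], with one relay antenna and equal powers, the difference is $o(\log P)$ for almost all gains.

In this work we ask whether this limitation belongs to lattice codes or to compute-and-forward itself. The answer depends on the fading.

- **On a quasi-static channel it can be overcome.** For $N<L$, one code has a secure rate proportional to $\log P$ on all matrices with nonzero maximal minors in a given compact set (Theorem 1).
- **Under fast Gaussian fading it cannot.** Whatever the relay computes is essentially a function of leading digits that it can decode (Theorem 2). For channels in general position, this determines the optimal secure rate within $O(\log\log P)$, as a function of the precision of the users' channel knowledge (Theorem 3).

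The code rests on noise-resistant rounding in high dimension. This is related to spherical cubes [11], channel simulation by rejection sampling [12] and common reconstruction [13]. The converse uses a collision estimate in the manner of Davoodi and Jafar [14] and Kaufman [15]. Such estimates require a function that is independent of the channel, whereas a relay chooses its function after seeing the channel. Our main step, Lemma 3, removes this dependence. It builds on an inequality of Liu and Özgür [16] and on the comparison with erasure channels in [17].

Two limitations should be stated. We do not prove that the quasi-static rate is optimal. Also, the converse does not apply to relays that forward noise at a small positive rate.

Section II gives the model and the code components. Sections III and IV treat quasi-static and fast fading. Section V considers two users and block fading. Sections VI and VII discuss the results and conclude. The longer proofs are in the Appendix.

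### Notation

Logarithms are to base 2 and $P\ge16$. We write $H(\cdot)$ for entropy, $h(\cdot)$ for differential entropy and $\mathbf H$ for channel matrices. The letter $c$ denotes constants that may change from line to line. They depend only on $L$, $N$ and the set $\mathcal K$ or matrix $\bar{\mathbf H}$ introduced below, and never on $n$, $P$ or $\epsilon$. Terms $o(n)$ refer to $n\to\infty$ with all other parameters fixed.

## II. System Model

There are $L\ge2$ users without direct links. The relay receives
$$Y_t=\mathbf H_tX_t+Z_t,\qquad t=1,\dots,n, \tag{1}$$
where $X_t\in\mathbb R^L$ collects the users' symbols and the $Z_t\sim\mathcal N(0,I_N)$ are i.i.d. Symbols without a time index denote whole sequences.

User $\ell$ holds $V_\ell$, which consists of a uniform message $W_\ell$ of rate $R_s$ and private randomness. The $V_\ell$ are independent of each other and of the channel. We write $V$ and $W$ for the $L$-tuples. The codeword $x_\ell\in\mathbb R^n$ is a function of $V_\ell$ with $\|x_\ell\|^2\le nP$.

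The relay forms an index $S=\phi(Y,\mathbf H)$ in a finite set and broadcasts it without error. User $\ell$ estimates $W$ from $(V_\ell,S,\mathbf H)$. All nodes, including the relay, may share public randomness such as dithers, and all information quantities are conditioned on it.

A code sequence is *reliable* if all error probabilities vanish. It is *weakly secure* if
$$I(W;Y\mid\mathbf H)=o(n), \tag{2}$$
and *strongly secure* if the left side tends to zero. It is a *compute-and-forward code* if
$$H(S\mid X,\mathbf H)=o(n). \tag{3}$$
The left side of (3) equals $H(S\mid V,\mathbf H)$. By Fano's inequality, (3) therefore holds whenever $S$ takes exponentially many values and agrees, with probability tending to one, with some function of $(V,\mathbf H)$. This includes the schemes in [1], [2], [3].

Independence of the users gives $\sum_\ell I(V_\ell;W,A)\le I(V;W,A)$ for every random variable $A$. Expanding both sides yields an inequality of the type used in [18]:
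$$(L-1)H(W|A)\le I(V;A)-\sum_\ell I(V_\ell;A)+\sum_\ell H(W|V_\ell,A). \tag{4}$$
It also holds conditionally on $\mathbf H$. The choice $A=Y$ shows that every reliable and weakly secure code, with or without (3), satisfies
$$LR_s\le\frac{C_{\rm MAC}}{L-1}\le\frac{N}{2(L-1)}\log P+c, \tag{5}$$
where $C_{\rm MAC}=\frac12\mathbb E\log\det(I_N+P\mathbf H_t\mathbf H_t')$.

### A. Lattice Code

For a lattice $\Lambda\subset\mathbb R^n$, let $Q_\Lambda$ be the nearest-point quantizer and $\mathcal V$ the Voronoi region. The following lemma makes rounding insensitive to noise, at a rate inversely proportional to the rounding distortion $D$.

**Lemma 1.** *Fix $D\ge1$ and $\tau\ge1$. There are lattices $\Lambda\subset\mathbb R^n$ with $\operatorname{Vol}(\mathcal V)=(2\pi e(D+2\tau))^{n/2}$ and a randomized rule with the following property. Given $v\in\mathbb R^n$, the rule selects one dither $u$ from a list of $\lceil e^{2n\tau/D}\rceil$ independent dithers, each uniform on $\mathcal V$. Let $(v,z)$ be a random pair independent of the list and of the rule's randomness. Suppose that the law of $z$ is a mixture of centered Gaussian laws with covariance at most $\tau I_n$. Then*
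$$\Pr\{Q_\Lambda(v+z-u)\ne Q_\Lambda(v-u)\}\to0,$$
*uniformly over all such pairs.*

### B. Encoding

Both of our schemes consist of sessions, and in describing them $n$ is the length of one session. In a session, a sender $a$ delivers a data piece of rate $R_0$ to a set $B$ of $\rho\le L-1$ other users. The users in $B$ jam, and the rest are silent.

Each message is split into $\rho$ parts and expanded by a Reed–Solomon code into $L-1$ pieces, any $\rho$ of which determine it. The pieces are sent to the $L-1$ cyclic windows of $\rho$ consecutive users among the others. Every user lies in $\rho$ windows and recovers the message. There are $L(L-1)$ sessions, with independent randomness, so
$$LR_s=\frac{\rho}{L-1}R_0. \tag{6}$$

Fix an amplitude $\alpha\le\sqrt P$. By averaging over shifts, some coset $\Lambda+x_0$ contains a set $\mathcal L\subset[-\alpha,\alpha]^n$ of $\lceil(2\alpha)^n/\operatorname{Vol}(\mathcal V)\rceil$ points. For each value of the piece, a public bin of $2^{\lceil nR_d\rceil}$ words is drawn independently and uniformly from $\mathcal L$. The sender transmits a uniformly chosen word of its bin. We set
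$$R_0+R_d=\frac12\log\frac{4\alpha^2}{2\pi e(D+2\tau)}-1, \tag{7}$$
so that the transmitted word identifies the piece with probability tending to one.

## III. Quasi-Static SIMO Multi-Way Relay Channel

### A. Channel Model

Let $N<L$, and let $\mathcal K$ be a compact set of $N\times L$ matrices whose $N\times N$ minors are all nonzero. The channel is constant, $\mathbf H_t=\mathbf H$. The encoders know only that $\mathbf H\in\mathcal H$, where
$$\mathcal H\subseteq\mathcal K,\qquad\operatorname{diam}\mathcal H\le\epsilon\operatorname{diam}\mathcal K,\qquad P^{-1/2}\le\epsilon\le1. \tag{8}$$
The main case is $\epsilon=1$ and $\mathcal H=\mathcal K$.

We take $\rho=N$ and $\alpha=\sqrt P$. Let $\mathbf H_B$ consist of the jammers' columns, and let $\mathbf h_a$ be the sender's column. By Cramer's rule, no entry of $\mathbf H_B^{-1}\mathbf h_a$ vanishes. Multiplying by $\mathbf H_B^{-1}$ and rescaling the rows, the relay obtains
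$$y_b=x_a+\theta_bx_b+z_b,\qquad b\in B. \tag{9}$$
On $\mathcal K$, the white Gaussian noise $z_b$ has bounded variance, $|\theta_b|$ is bounded away from zero, and $\theta_b$ is a Lipschitz function of $\mathbf H$. Hence the possible values of $\theta_b$ lie within $P^{-1/2}$ of a grid $\theta^{(1)},\dots,\theta^{(M)}$ with $M\le c\epsilon\sqrt P$. We choose $D=M$, and let $\tau$ be one plus the largest noise variance.

### B. Jamming and Relay Strategy

Jammer $b$ draws $x_b\sim\mathcal N(0,\frac P2I_n)$. It transmits $x_b$, or zero if $x_b$ violates the power constraint. For **every** grid point $\theta^{(j)}$, it applies Lemma 1 to $v=\theta^{(j)}x_b$ with a separate public list. This gives a dither $u_j$ and a lattice point $\lambda_j=Q_\Lambda(\theta^{(j)}x_b-u_j)$.

The jammer then sends all $M$ dither indices to the relay in a separate time slot. Because $D=M$, this helper data has only
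$$M\log\lceil e^{2n\tau/M}\rceil\le cn \tag{10}$$
bits for large $n$.

The relay picks the grid point $\theta^{(j)}$ nearest to $\theta_b$ and computes $Q_\Lambda(y_b-x_0-u_j)$. The vector $z=(\theta_b-\theta^{(j)})x_b+z_b$ is Gaussian with covariance at most $\tau I_n$. By Lemma 1, the result equals
$$x_a-x_0+\lambda_j \tag{11}$$
with probability tending to one. For each $b\in B$, the relay broadcasts the image of this point under a public random hash function with $2^n|\mathcal L|$ values.

### C. Decoding at the User Nodes

Jammer $b$ determines $j$ from $\mathbf H$ and knows $\lambda_j$. It searches $\mathcal L$ for the word $x_a$ for which (11) has the received hash value. A false match has probability at most $2^{-n}$.

### D. Achievable Secrecy Rate

**Theorem 1 (Quasi-Static Fading).** *Let $N<L$, let $\mathcal K$ be a compact set of matrices with nonzero $N\times N$ minors, and assume (8). There is a sequence of codes with public randomness that is reliable, strongly secure and satisfies (3), all uniformly over $\mathbf H\in\mathcal H$, with*
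$$LR_s\ge\frac N{L-1}\left(\frac14\log P+\frac12\log\frac1\epsilon\right)-c.$$
*Secrecy holds even if the relay's reception is noiseless.*

For $\epsilon=1$ the leading term is half of that in (5). For $\epsilon=P^{-1/2}$ the two bounds differ by a constant.

**Corollary 1.** *Let $N<L$. There are channel-independent code sequences, one for each large $P$, with sum rate $\frac N{4(L-1)}\log P-\log\log P$ and the following property. On every matrix with nonzero $N\times N$ minors, they are reliable and strongly secure compute-and-forward codes for all sufficiently large $P$.*

*Proof.* Exhaust this open set of matrices by increasing compact sets $\mathcal K_i$. Apply Theorem 1 with $\epsilon=1$, and let $i$ grow so slowly with $P$ that the constant stays below $\log\log P$. ∎

## IV. Fast-Fading SIMO Multi-Way Relay Channel

### A. Channel Model

Now let $N$ be arbitrary and
$$\mathbf H_t=\bar{\mathbf H}+\epsilon\mathbf G_t,\qquad P^{-1/2}\le\epsilon\le1. \tag{12}$$
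The matrix $\bar{\mathbf H}$ is known to everyone and has rank $\rho$. All entries of all $\mathbf G_t$ are i.i.d. $\mathcal N(0,1)$. The choice $\bar{\mathbf H}=0$, $\epsilon=1$ gives the gain distribution simulated in [1], redrawn for every symbol.

Put $\xi_t=(\bar{\mathbf H}X_t,\epsilon X_t)\in\mathbb R^d$ with $d=N+L$, so that $Y_t=[I_N\ \mathbf G_t]\,\xi_t+Z_t$. Let $m=\lceil\frac12\log P\rceil$. For $\mathbf j\in\{0,\dots,m\}^n$, let $[\xi]_{\mathbf j}$ be the product over $t$ of the dyadic cubes of side $2^{j_t}$ that contain $\xi_t$.

A *box* is a random variable $A=[\xi]_{\mathbf J}$, where the levels $\mathbf J$ may be random. It lists leading binary digits of each user's scaled symbols and of $\bar{\mathbf H}X_t$.

### B. What the Relay Can Compute

**Theorem 2.** *Consider (12) and any sequence of encoders and relay functions satisfying the power constraint and (3). There are boxes $A$ such that*
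$$H(S\mid A,\mathbf H)+H(A\mid Y,\mathbf H)\le cn\log\log P+o(n).$$

Up to this error, the relay can decode the digits in $A$, and its function depends on nothing else. If $\bar{\mathbf H}=0$, each of these digits belongs to a single user.

### C. Secrecy Rate

**Theorem 3 (Fast Fading).** *Consider (12).*

*a) For every $\bar{\mathbf H}$, every reliable compute-and-forward code satisfies*
$$\limsup_{n\to\infty}\frac1nH(W\mid Y,\mathbf H)\le\frac\rho{L-1}\log\frac1\epsilon+c\log\log P. \tag{13}$$
*Under weak secrecy, the right side is thus an upper bound on $LR_s$.*

*b) If $\rho<L$ and any $\rho$ columns of $\bar{\mathbf H}$ are linearly independent, there are reliable and strongly secure compute-and-forward codes with*
$$LR_s\ge\frac\rho{L-1}\log\frac1\epsilon-c.$$

Since $I(W;Y\mid\mathbf H)\le nC_{\rm MAC}$, part a) also limits how far outside the MAC region a relay can compute.

**Corollary 2.** *On the channel (12), even without a secrecy requirement, the sum rate of a reliable compute-and-forward code exceeds $C_{\rm MAC}$ by at most the right side of (13).*

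## V. 2-User Case: Two-Way Relay Channel

Let $L=2$ and $N=1$. We show that a loss persists for every finite coherence time.

**Theorem 4.** *Let the two gains be i.i.d. $\mathcal N(0,1)$ and redrawn independently every $T$ symbols, with $T$ fixed. Every reliable and weakly secure compute-and-forward code satisfies $2R_s\le\frac14\log P+c$, where $c$ does not depend on $T$.*

*Proof.* Let $\tilde Y$ be the output for the same inputs under independent fading $\tilde{\mathbf H}$ and independent noise of variance $\frac14$. Condition throughout on $(\mathbf H,\tilde{\mathbf H})$. User 2 decodes $W_1$, so
$$H(W_1|\lfloor x_1\rfloor)\le I(W_1;Y\mid\lfloor x_1\rfloor,V_2)+o(n)\le cn+o(n).$$
The same holds with the users exchanged.

Next, $H(\lfloor X\rfloor\mid Y,\tilde Y)\le cn$. Indeed, the two outputs determine $X_t$ up to noise multiplied by the inverse of a $2\times2$ standard Gaussian matrix, and the logarithm of the norm of this inverse is integrable. Therefore
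$$H(W|Y)\le I(X;\tilde Y|Y)+cn+o(n)\le I(X;\tilde Y|S)+cn+o(n).$$
By Lemma 3 in the Appendix, $I(X;\tilde Y|S)=I(X;\tilde Y)-H(S)+o(n)$. Hence
$$H(W|Y)+H(S)\le\tfrac n2\log P+cn+o(n).$$
Finally, (4) with $A=S$ gives $H(W|Y)\le H(W|S)\le H(S)+o(n)$. Combining the last two bounds with (2) proves the claim. ∎

For comparison, take $T=1$ and drop (3). As in [6], let one user jam while the relay forwards a fine quantization of $Y$, and let the users alternate roles. With inputs uniform on $[-\sqrt P,\sqrt P]$, wiretap coding [19] approaches the sum rate
$$I(X_{t,1};Y_t|X_{t,2},\mathbf H_t)-I(X_{t,1};Y_t|\mathbf H_t)\ge\tfrac12\log P-c.$$

| Gains | Relay | Secure sum rate |
|---|---|---|
| static, unknown | lattice scheme [1], equal powers | $o(\log P)$ for almost all gains |
| static, unknown, in $\mathcal K$ | Theorem 1 | $\ge\frac14\log P-c$ |
| $\mathcal N(0,1)$, fixed coherence time | any satisfying (3) | $\le\frac14\log P+c$ |
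| $\mathcal N(0,1)$, redrawn every symbol | any satisfying (3) | $\le c\log\log P$ |
| $\mathcal N(0,1)$, redrawn every symbol | forwards noise | $\ge\frac12\log P-c$ |

## VI. Discussion

### Achievability of Positive Secrecy Rates

Corollary 1 answers the question of [1] at high SNR. If $N<L$ and the quasi-static channel matrix has a density, the fraction of realizations with a positive secrecy rate tends to one, for any number of users. Neither power adaptation nor multiple transmit antennas are needed.

Additional relay antennas were found to be harmful in the two-user simulations of [1]. As long as $N<L$, the rate of Theorem 1 grows linearly in $N$, because one session serves $N$ receivers.

### The Role of the Fading Speed

On a quasi-static channel, the jammer faces about $\sqrt P$ hypotheses. Each costs helper data at a rate of order $1/D$. The choice $D\approx\sqrt P$ pays for all of them and leaves the rate $\frac12\log(P/D)$. Under fast fading the number of hypotheses is exponential in $n$, and Theorem 3 shows that no other code avoids the resulting loss.

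The converse lets $n\to\infty$ at fixed $P$ and uses the unbounded support of Gaussian noise. It does not cover coherence times that grow with $n$, or encoders that use feedback.

## VII. Conclusion

We have shown that a denoising relay with $N<L$ antennas supports secure rates proportional to $\log P$ on unknown quasi-static channels in general position. Under fast Gaussian fading, the secure rate of every compute-and-forward code is limited by the precision of the users' channel knowledge. In general position we determined that rate within $O(\log\log P)$. The factor of two between Theorem 1 and (5) remains open, as does the optimal rate for coherence times $T>1$.

## Appendix

### A. Proof of Lemma 1

By Poltyrev's theorem [20], there are lattices of the stated volume for which an $\mathcal N(0,(D+\tau)I_n)$ vector lies in $\mathcal V$ with probability tending to one. By Anderson's inequality [21], decreasing the covariance of a centered Gaussian vector cannot decrease the probability of a symmetric convex set such as $\mathcal V$.

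Let $f$ be the density of $\mathcal N(0,DI_n)$, and let $\mathcal T=\{w\in\mathcal V:\|w\|^2\ge n(D-1)\}$. Then $\int_{\mathcal T}f\to1$. On $\mathcal T$ we have $f\le f_0:=(2\pi eD)^{-n/2}e^{n/(2D)}$.

For the dithers $u$ in the list, the residues $w=v-u-Q_\Lambda(v-u)$ are i.i.d. uniform on $\mathcal V$ and independent of $(v,z)$. Accept each with probability $1_{\mathcal T}(w)f(w)/f_0$. Select the first accepted dither, or the first dither if none is accepted. Each trial succeeds with probability
$$\frac{\int_{\mathcal T}f}{f_0\operatorname{Vol}(\mathcal V)}\ge(1-o(1))\,e^{-3n\tau/(2D)},$$
so some trial succeeds with probability tending to one.

The selected residue $w$ is independent of $(v,z)$, and its law is within $o(1)$ of $f$ in total variation. Up to this error, $w+z$ is a mixture of centered Gaussians with covariance at most $(D+\tau)I_n$. Hence $w+z\in\mathcal V$ with probability tending to one, which is the claim. ∎

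### B. Proof of Theorem 1

We may assume that $P$ exceeds any given constant, since otherwise the bound is trivial for large $c$. The jammers violate the power constraint with exponentially small probability. We may therefore analyze untruncated jammers, at an exponentially small cost in total variation.

*Reliability.* The column norms of $\mathbf H$ are bounded below on $\mathcal K$. One Gaussian channel code of rate $\frac14\log P$ therefore carries the helper data for all $\mathbf H\in\mathcal K$. By (10), this takes at most $cn/\log P$ channel uses. Sections III-B and III-C then give reliability, uniformly in $\mathbf H$. The relay output has exponentially many values. With probability tending to one it consists of the hash values of the points (11), which are functions of $(V,\mathbf H)$. Thus (3) holds.

*Secrecy.* Fix $\mathbf H$ and the dither lists. The relay's reception in a session is a degraded version of the observation $O$ that consists of $(x_a+\theta_bx_b)_{b\in B}$ and the helper data. Let $p(o|x)$ be the density of $O$ given $x_a=x$. Let $q$ be the product of the density of $(\theta_bx_b)_{b\in B}$ and the uniform law on the at most $2^{cn}$ values of the helper data. For every $x\in\mathcal L$,
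$$\int\frac{p(o|x)^2}{q(o)}\,do\le2^{cn}\prod_{b\in B}\exp\frac{2\|x\|^2}{\theta_b^2P}\le2^{c_1n}, \tag{14}$$
where $c_1$ depends only on $\mathcal K$.

Given the data piece, the density of $O$ is an average of $p(\cdot|x)$ over at least $2^{nR_d}$ independent uniform words of $\mathcal L$. By (14) and the Cauchy–Schwarz inequality, its expected $L^1$ distance from the average over all of $\mathcal L$ is at most $2^{n(c_1-R_d)/2}$. We take $R_d=c_1+1$.

This bound holds for each value of the piece, and the sessions are independent given $W$. Hence, for each value of $W$, the relay's whole view, including the public randomness, is exponentially close in total variation to one fixed law. Since $W$ has exponentially many values, $I(W;Y|\mathbf H)\to0$ [18, Lemma 1].

*Rate.* By (7),
$$R_0\ge\tfrac12\log(P/M)-c\ge\tfrac14\log P+\tfrac12\log\tfrac1\epsilon-c.$$
The helper slots reduce the rate by a fraction of at most $c/\log P$, hence by at most a constant. Now apply (6). ∎

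### C. Proof of Theorem 2

We first show that a relay function with little noise content survives a few erasures.

**Lemma 2.** *Let $\mu=(\mu_1,\dots,\mu_n)$ be random with $\mu_t\in\mathbb R^N$, and let $S=\phi(\mu+Z)$. Let $Y'=\mu+Z'$, where $Z'$ is independent Gaussian noise of variance $\frac14$. Let $\Theta_t$ be the point of $\beta\mathbb Z^N$ nearest to $\mu_t$. Let the independent random set $\mathcal E$ contain each $t$ independently with probability at most $\delta_\beta=\frac12e^{-4N\beta^2}$. Then*
$$H(S\mid Y'_{\mathcal E^c},\mathcal E,\Theta)\le2H(S|\mu).$$

*Proof.* Add further independent noise of variance $\frac14$ to $Y'$, and call the result $Y''$. Liu and Özgür [16, proof of Lemma 4] show that a fresh observation of $\mu$ in Gaussian noise of variance $\sigma^2<1$ leaves $S$ with conditional entropy at most $H(S|\mu)/(1-\sigma^2)$. Thus $H(S|Y'')\le2H(S|\mu)$.

Consider one letter whose input $\mu_t$ has an arbitrary law on a cube of side $\beta$, and a function $f=f(Y'_t)$. The $\chi^2$ divergence between the laws of $Y'_t$ for two inputs is at most $e^{4N\beta^2}-1$. By Cauchy–Schwarz, $\operatorname{Var}f\le e^{4N\beta^2}\,\mathbb E\operatorname{Var}(f|\mu_t)$. Given $\mu_t$, the Gaussian pair $(Y'_t,Y''_t)$ has squared maximal correlation $\frac12$. Therefore
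$$\mathbb E\operatorname{Var}(f|Y''_t)\ge\mathbb E\operatorname{Var}(f|Y''_t,\mu_t)\ge\tfrac12\mathbb E\operatorname{Var}(f|\mu_t)\ge\delta_\beta\operatorname{Var}f.$$

Take $f$ to be a likelihood ratio. It follows that the step from $Y'_t$ to $Y''_t$ contracts the $\chi^2$ divergence between any two such output laws by the factor $1-\delta_\beta$. The same holds for relative entropy, which in nats equals $\int_0^1\chi^2(p\,\|\,(1-s)p+sq)\,ds/s$. Hence
$$I(U;Y''_t)\le(1-\delta_\beta)I(U;Y'_t)$$
for every Markov chain $U-\mu_t-Y'_t-Y''_t$.

Now replace $Y''_t$ by the randomly erased $Y'_t$, one letter at a time. At each step apply the last inequality with $U=S$, conditionally on $\Theta$ and on the other observations. The conditional entropy of $S$ never increases. ∎

The next lemma says that a function chosen for one fading sequence can also be computed under an independent one.

**Lemma 3.** *Let the fading matrices have finite second moments, be constant on blocks of fixed length $T$, and be i.i.d. across blocks. Assume (3). Let $\tilde Y$ be the output for the same $X$ under an independent copy $\tilde{\mathbf H}$ of the fading and independent noise of variance $\frac14$. Then*
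$$H(S\mid\tilde Y,\mathbf H,\tilde{\mathbf H})=o(n).$$

*Proof.* Treating each block as one vector letter, we may take $T=1$. Let $Y'$ be the output under $\mathbf H$ with fresh noise of variance $\frac14$. Choose $C$, depending on $P$, with $I(X;Y'|\mathbf H)\le n(C-2)$. Fix an integer $r\ge2$. Let $\mathbf H^0=\mathbf H,\mathbf H^1,\dots,\mathbf H^r$ be independent fading sequences.

Let $\Theta$ collect the nearest points of $\beta\mathbb Z^N$ to all vectors $\mathbf H^i_tX_t$. The integer entries of $\Theta/\beta$ have average second moment $O(P/\beta^2)$. We can therefore fix $\beta$, independently of $n$, so that $H(\Theta)\le n/r$.

Fix an integer $k\ge r/\delta_\beta$, and give each time index an independent uniform color in $\{1,\dots,k\}$. Let $\Omega$ consist of the colors, all the $\mathbf H^i$ and the original noise $Z$.

*Step 1: A family of computable functions.* For a fading sequence $\mathbf g$, let $\mathbf g^{i,j}$ be $\mathbf g$ with the letters of color $j$ replaced by those of $\mathbf H^i$. Define
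$$\Sigma_0(\mathbf g)=\phi(\mathbf gX+Z,\mathbf g),\qquad\Sigma_i(\mathbf g)=\big(\Sigma_{i-1}(\mathbf g),\Sigma_{i-1}(\mathbf g^{i,1}),\dots,\Sigma_{i-1}(\mathbf g^{i,k})\big),$$
and put $\Sigma_i=\Sigma_i(\mathbf H)$. These are functions of $(X,\Omega)$, and $\Sigma_0=S$.

Each of the $(k+1)^r$ entries of $\Sigma_r$ has the form $\Sigma_0(\hat{\mathbf H})$. The sequence $\hat{\mathbf H}$ is distributed as $\mathbf H$, is independent of the colors, and agrees with $\mathbf H$ outside at most $r$ prescribed colors. Apply Lemma 2 given $\hat{\mathbf H}$, erasing these colors. Given $(Y',\Theta,\Omega)$, the entry then has entropy at most $2H(S|X,\mathbf H)$. The number of entries does not depend on $n$, so
$$H(\Sigma_r|Y',\Omega)\le n/r+o(n). \tag{15}$$
In particular, $H(\Sigma_r|\Omega)\le nC$ for large $n$. Hence some $i<r$ satisfies
$$H(\Sigma_{i+1}|\Sigma_i,\Omega)\le nC/r. \tag{16}$$
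We take $\tilde{\mathbf H}=\mathbf H^{i+1}$. This does not affect the entropy in the statement.

*Step 2: Exchanging one color.* Let $U$ consist of $Y'$ on $p$ colors and $\tilde Y$ on $q$ other colors. Put
$$F(p,q)=I(X;U|\Sigma_i,\Omega),\qquad\psi(p,q)=H(\Sigma_{i+1}|\Sigma_i,U,\Omega).$$
By symmetry, these depend only on $p$ and $q$.

Let $j$ be an unused color, let $Y'_j$ and $\tilde Y_j$ be the outputs on it, and put $\Sigma_i^j=\Sigma_i(\mathbf g^{i+1,j})$ for $\mathbf g=\mathbf H$. On color $j$, exchange $\mathbf H$ with $\tilde{\mathbf H}$, and exchange the noises of $Y'$ and $\tilde Y$. This preserves the joint law, fixes $X$ and $U$, and acts bijectively on $\Omega$. It swaps $\Sigma_i$ with $\Sigma_i^j$, and $Y'_j$ with $\tilde Y_j$. Conditioning on a further function of $(X,\Omega)$ cannot increase an information about $X$ given $\Omega$. Thus
$$\begin{aligned}I(X;Y'_j|U,\Sigma_i,\Omega)&\ge I(X;Y'_j|U,\Sigma_i,\Sigma_i^j,\Omega)\\&=I(X;\tilde Y_j|U,\Sigma_i,\Sigma_i^j,\Omega)\\&\ge I(X;\tilde Y_j|U,\Sigma_{i+1},\Omega)\\&=I(X;\tilde Y_j|U,\Sigma_i,\Omega)-I(\Sigma_{i+1};\tilde Y_j|U,\Sigma_i,\Omega).\end{aligned}$$
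Equivalently,
$$F(p,q+1)-F(p+1,q)\le\psi(p,q)-\psi(p,q+1). \tag{17}$$

*Step 3: Exchanging almost all colors.* For $1\le\nu\le k$, sum (17) over $p+q=\nu-1$. This gives $F(0,\nu)-F(\nu,0)\le\Delta_\nu$, where $\Delta_\nu\ge0$ is the sum of the right sides. For each fixed $p$, the right sides telescope in $q$. By (16), therefore, $\sum_\nu\Delta_\nu\le knC/r$. So some $\nu\ge k-k/\sqrt r$ has $\Delta_\nu\le nC/\sqrt r$.

The outputs are independent given $(X,\Omega)$, so $F(0,\cdot)$ is concave. Also $F(0,0)=0$ and $F(0,k)\le nC$. It follows that
$$F(0,k)\le F(0,\nu)+\frac{nC}{\sqrt r}\le F(\nu,0)+\frac{2nC}{\sqrt r}\le F(k,0)+\frac{2nC}{\sqrt r}.$$
Since $I(X;\tilde Y|\Omega)=I(X;Y'|\Omega)$, we have
$$F(0,k)-F(k,0)=H(\Sigma_i|\tilde Y,\Omega)-H(\Sigma_i|Y',\Omega).$$
Together with (15), this yields
$$H(S|\tilde Y,\Omega)\le n/r+2nC/\sqrt r+o(n).$$

Given $(\mathbf H,\tilde{\mathbf H})$, the rest of $\Omega$ is independent of $(X,\tilde Y)$. Hence $I(S;\Omega|\tilde Y,\mathbf H,\tilde{\mathbf H})\le H(S|X,\mathbf H)=o(n)$. Let $n\to\infty$ and then $r\to\infty$. ∎

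We return to the model (12). For a box $A=[\xi]_{\mathbf J}$, put $\kappa(A)=N\,\mathbb E\sum_tJ_t$. Let $\gamma=\log(m+1)$, so that $1\le\gamma\le c\log\log P$.

**Lemma 4.** *a) Every box satisfies $h(Y|A,\mathbf H)\le\kappa(A)+cn$.*

*b) Suppose that the fading and noise of $\tilde Y$ are independent of $(X,U)$. Then there is a box $A$, which is a function of $(X,U)$, with*
$$H(A|U)+\kappa(A)\le h(\tilde Y|U,\tilde{\mathbf H})+cn\gamma.$$

*Proof.* a) Subtract from $Y_t$ the image under $[I_N\ \mathbf G_t]$ of a corner of the $t$-th cube, and divide by $2^{J_t}$. The result has norm at most $\sqrt d\,(1+\|\mathbf G_t\|)+\|Z_t\|$. Its differential entropy is therefore at most $c$.

b) The coarsest box $[\xi]_{(m,\dots,m)}$ has entropy at most $cn$, by the power constraint. It thus suffices to prove the bound conditionally on this box and on $U$. Let $\pi$ be the conditional law of $\xi$, and let $p$ be the resulting density of $\tilde Y$ given $\tilde{\mathbf H}$.

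Let $\varphi$ be the density of the noise $\tilde Z_t$. For $v=(v_1,v_2)\in\mathbb R^N\times\mathbb R^L$, put $s^2=\frac12+\|v_2\|^2$. Gaussian convolution gives
$$\mathbb E\,\varphi(v_1+\tilde{\mathbf G}_tv_2+\tilde Z_t)=(2\pi s^2)^{-N/2}e^{-\|v_1\|^2/(2s^2)}\le c\,(1+\|v\|)^{-N}.$$

Apply this to $v=\xi_t-\xi'_t$, where $\xi'$ is drawn independently from the same conditional law. Let $j_t\in\{0,\dots,m\}$ be least with $\|v\|_\infty\le2^{j_t}$. The bound is then at most $c\,2^{-Nj_t}$. Moreover, $\xi'$ lies in $3[\xi]_{\mathbf j}$, the box enlarged threefold about its center. The letters fade independently, so
$$\mathbb E[p(\tilde Y|\tilde{\mathbf H})\mid\xi]\le c^n\sum_{\mathbf j}2^{-N\sum_tj_t}\,\pi(3[\xi]_{\mathbf j}).$$

Choose $\mathbf J$ to maximize $2^{-N\sum_tj_t}\pi([\xi]_{\mathbf j})$, and let $A=[\xi]_{\mathbf J}$. The sum is at most $2^{-N\sum_tJ_t}\pi(A)\,\Gamma$, where
$$\Gamma=\sum_{\mathbf j}\frac{\pi(3[\xi]_{\mathbf j})}{\pi([\xi]_{\mathbf j})}.$$
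For fixed $\mathbf j$, each point lies in $3^{dn}$ enlarged boxes. Hence $\mathbb E\Gamma\le(3^d(m+1))^n$. Two applications of Jensen's inequality give
$$h(\tilde Y|\tilde{\mathbf H})\ge\kappa(A)-\mathbb E\log\pi(A)-cn\gamma.$$
Finally, the weights $\pi(\cdot)/(m+1)^n$ form a probability distribution on the boxes of all levels. Therefore $H(A)\le-\mathbb E\log\pi(A)+n\gamma$. ∎

To prove Theorem 2, apply Lemma 4b) with $U=(S,\mathbf H)$. By Lemma 3,
$$h(\tilde Y|S,\mathbf H,\tilde{\mathbf H})=h(\tilde Y|\tilde{\mathbf H})-H(S|\mathbf H)+o(n).$$
Adding independent noise cannot decrease differential entropy. With Lemma 4a), this gives
$$h(\tilde Y|\tilde{\mathbf H})\le h(Y|\mathbf H)\le I(A;Y|\mathbf H)+\kappa(A)+cn.$$
When the three relations are combined, $\kappa(A)$ cancels and we obtain
$$H(S,A|\mathbf H)-I(A;Y|\mathbf H)\le cn\gamma+o(n).$$
The left side equals $H(S|A,\mathbf H)+H(A|Y,\mathbf H)$. The argument applies unchanged conditionally on public randomness. ∎

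### D. Proof of Theorem 3

a) Condition throughout on $\mathbf H$, and take $A=[\xi]_{\mathbf J}$ from Theorem 2. Let $A_\ell$ consist of $\mathbf J$ and the integers $\lfloor\epsilon x_{\ell,t}/2^{J_t}\rfloor$ for $t=1,\dots,n$. It is a function of $A$, and also a function of $(V_\ell,\mathbf J)$. Hence
$$I(V_\ell;A)\ge H(A_\ell)-n\gamma.$$

Given $A_1,\dots,A_L$, the vector $\bar{\mathbf H}X_t$ lies in a known subset of a $\rho$-dimensional subspace, of diameter at most $c2^{J_t}/\epsilon$. This subset meets at most $c\epsilon^{-\rho}$ dyadic cubes of side $2^{J_t}$. Therefore
$$H(A)-\sum_\ell I(V_\ell;A)\le n\rho\log\frac1\epsilon+cn\gamma.$$

By Theorem 2 and Fano's inequality,
$$H(W|V_\ell,A)\le H(S|A)+H(W|V_\ell,S)\le cn\gamma+o(n).$$
Inserting both bounds into (4), and using $I(V;A)\le H(A)$, gives
$$(L-1)H(W|A)\le n\rho\log\frac1\epsilon+cn\gamma+o(n).$$
Since $H(W|Y)\le H(W|A)+H(A|Y)$, a second use of Theorem 2 proves (13).

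b) We may assume that $\rho\ge1$ and that $P$ is large. Use the sessions of Section II-B with $\alpha=1/(2\epsilon\sqrt L)$. Let the jamming signals be uniform on $[-\alpha,\alpha]^n$, so that $\epsilon^2\|X_t\|^2\le\frac14$.

The sender's column of $\bar{\mathbf H}$ is a combination of the $\rho$ jammers' columns, and by assumption no coefficient vanishes. A left inverse of $\bar{\mathbf H}_B$ therefore gives (9) with known nonzero $\theta_b$. The term $z_b$ now includes the fading error. Given $X$, it is centered Gaussian with independent entries of bounded variance. So Lemma 1 applies with $M=D=1$ and constant $\tau$.

The helper data is sent at power $P$. Each user's link has ergodic capacity at least $\frac12\log P-c$, because its column of $\bar{\mathbf H}$ is nonzero. Reliability and (3) follow as in Appendix B.

For secrecy, add $(\mathbf G,\ \epsilon\mathbf GX+Z)$ to the observation $O$. As the reference law $q$, take the product of three factors: the uniform laws on the cubes $(1+|\theta_b|)[-\alpha,\alpha]^n$, the uniform law of the helper data, and the law of $(\mathbf G,Z)$. The integral in (14) is then at most
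$$2^{cn}\prod_{b\in B}\left(1+\frac1{|\theta_b|}\right)^n\max_X\prod_t\mathbb E\,e^{\|\epsilon\mathbf G_tX_t\|^2}.$$
Each expectation is at most $2^{N/2}$, so the integral is again at most $2^{c_1n}$ for a constant $c_1$. Strong secrecy follows with $R_d=c_1+1$. By (7), $R_0\ge\log\frac1\epsilon-c$, and (6) completes the proof. ∎
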